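# A short proof that the Q and R₀ properties of a quadratic representation coincide over the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malik and Mohan proved that a quadratic representation $P_a$ has the $\mathbf Q$-property over the second-order cone $\Lambda^n_+$, $n\ge 3$, if and only if it has the $\mathbf R_0$-property, and that this happens exactly when $a$ or $-a$ is an interior point of the cone. We give a short proof from the definitions. The main implication is obtained by evaluating $\det(x)=x_0^2-\|\bar x\|^2$ on the two sides of one linear equation. A second short argument gives the known equivalence of the two properties for quadratic representations of any Euclidean Jordan algebra. We also show by an example that, for every $n\ge3$, the equivalence does not extend to all matrices leaving $\Lambda^n_+$ invariant.

*AMS classification:* 90C33; 15B48

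*Keywords:* Second-order cone; Quadratic representation; $\mathbf R_0$-property; $\mathbf Q$-property

## 1. Introduction

Write the vectors of $R^n$ as $x=(x_0,\bar x)$ with $\bar x\in R^{n-1}$, and let $\Lambda^n_+:=\{x:\|\bar x\|\le x_0\}$ be the *second-order cone*. For a real $n\times n$ matrix $M$ and $q\in R^n$, the problem SOLCP$(M,q)$ asks for a vector $x$ such that
$$x\in\Lambda^n_+,\qquad y:=Mx+q\in\Lambda^n_+,\qquad \langle x,y\rangle=0 .$$
The matrix $M$ has the $\mathbf Q$-property if a solution exists for every $q$. It has the $\mathbf R_0$-property if zero is the only solution for $q=0$.

Over the nonnegative orthant, the two properties agree for nonnegative matrices by a theorem of Murty [7]. Malik and Mohan [6, Theorems 6 and 7] proved an analogue over $\Lambda^n_+$ for the quadratic representations $P_a$. For the semidefinite map $X\mapsto AXA$ with $A$ symmetric, see [8,9]. Gowda and Sznajder [4] extended the equivalence to quadratic representations of all Euclidean Jordan algebras, and Balaji and Parthasarathy [2] treated $X\mapsto AXA^{\mathrm T}$ with $A$ normal.

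The difficult implication is from $\mathbf Q$ to $\mathbf R_0$. The proof in [6] has four steps. It shows that $a$ is invertible, diagonalizes $a$ by an automorphism, rescales by $P_{\sqrt{|a|}}$ to reach $a=(0,1,0,\dots,0)$, and exhibits an unsolvable problem for that vector. A further argument, using the faces of the cone and a normal form for hyperplanes, deals with the $\mathbf R_0$-property.

We keep the test vector $q$ of [6, Lemma 3], up to sign and rotation, and the idea from [6, Theorem 6] of using a boundary vector orthogonal to $a$. The new step is identity (3) below. It applies to the original $a$, whether invertible or not, so all the reductions disappear. The proof also needs no existence theorem for complementarity problems, and it does not use the invariance of the cone under $P_a$. This comparison is with [6]; we have not been able to consult the proof in [4].

Section 2 records two standard facts with their proofs. Section 3 proves the theorem of Malik and Mohan and then treats general Euclidean Jordan algebras by a separate argument. The closing section answers the open problem of [6].

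## 2. Second-order cone and its quadratic representation

The cone $\Lambda^n_+$ is closed, convex and self-dual. Let $J$ be the matrix with $Jx=(x_0,-\bar x)$, and put
$$\det(x):=\langle x,Jx\rangle=x_0^2-\|\bar x\|^2 .$$
Then $J$ maps $\Lambda^n_+$ onto itself, and $\det\ge0$ on $\Lambda^n_+$. Moreover, $\det(a)>0$ exactly when $a$ or $-a$ lies in $\operatorname{int}\Lambda^n_+$. Since $\det$ is a quadratic form and $J^2=I$,
$$\det(x+y)=\det(x)+2\langle x,Jy\rangle+\det(y),\qquad \det(Jx)=\det(x). \tag{1}$$

The Jordan product on $R^n$ is $x\circ y=(\langle x,y\rangle,\ x_0\bar y+y_0\bar x)$. The *quadratic representation* of $a$ is $P_ax:=2a\circ(a\circ x)-a^2\circ x$. Multiplying out gives
$$P_ax=2\langle a,x\rangle a-\det(a)Jx . \tag{2}$$
In particular, $P_a$ is symmetric.

**Proposition 1** (see [1]). *If $n\geq 2$ and $\det(a)>0$, then $P_a$ is positive definite.*

**Proof.** Write $\bar a=\alpha v$ with $\alpha\ge0$ and $\|v\|=1$. By (2),
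$$P_a(1,\pm v)=(a_0\pm\alpha)^2(1,\pm v),\qquad P_a(0,w)=\det(a)\,(0,w)\quad\text{for }w\perp v .$$
These eigenvectors span $R^n$. All the eigenvalues are positive because $(a_0+\alpha)(a_0-\alpha)=\det(a)>0$. □

The complementarity problem and the two properties are defined in the same way over any self-dual closed convex cone $K$ in a Euclidean space.

**Proposition 2.** *Let $K$ be such a cone, and let $M$ be self-adjoint with $\langle x,Mx\rangle>0$ for all nonzero $x\in K$. Then $M$ has the $\mathbf Q$-property. If $M$ is positive definite, the solution is unique for every $q$.*

**Proof.** The function $\frac12\langle x,Mx\rangle+\langle q,x\rangle$ is coercive on $K$, so it has a minimizer $x\in K$. Its gradient $y=Mx+q$ satisfies $\langle y,x'-x\rangle\ge0$ for all $x'\in K$. Taking $x'\in x+K$ gives $y\in K$, and then $x'=0$ gives $\langle x,y\rangle=0$.

If $x'$ is another solution and $y'=Mx'+q$, then $\langle x-x',M(x-x')\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0$. For positive definite $M$ this forces $x'=x$. □

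## 3. Equivalence of the Q and R₀ properties

**Theorem 1** (Malik and Mohan [6]). *For $n\ge3$ and $a\in R^n$, the following are equivalent:*

(i) *$a$ or $-a$ lies in $\operatorname{int}\Lambda^n_+$.*

(ii) *$P_a$ is positive definite.*

(iii) *SOLCP$(P_a,q)$ has exactly one solution for every $q\in R^n$.*

(iv) *$P_a$ has the $\mathbf R_0$-property.*

(v) *$P_a$ has the $\mathbf Q$-property.*

**Proof.** Propositions 1 and 2 give (i) ⇒ (ii) ⇒ (iii), and (iii) contains both (iv) and (v). Suppose that (i) fails, that is, $d:=\det(a)\le0$. We show that (iv) and (v) fail. Since $n\ge3$, there are orthonormal vectors $u,v\in R^{n-1}$ with $\bar a=\|\bar a\|v$.

*Failure of* (iv). As $|a_0|\le\|\bar a\|$, we can write $a_0=\|\bar a\|\cos\theta$. The nonzero vector $z:=(1,\ u\sin\theta-v\cos\theta)\in\Lambda^n_+$ satisfies $\det(z)=0$ and $\langle a,z\rangle=0$. By (2), $P_az=-dJz\in\Lambda^n_+$ and $\langle z,P_az\rangle=-d\det(z)=0$.

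*Failure of* (v). Take $q:=(0,u)$, so that $\langle a,Jq\rangle=0$ and $\det(q)=-1$. Suppose that $x$ solves SOLCP$(P_a,q)$, and let $y=P_ax+q$. By (2),
$$y+dJx=2\langle a,x\rangle a+q .$$
Apply $\det$ to both sides. The cross terms in (1) vanish, because $\langle y,x\rangle=0$ and $\langle a,Jq\rangle=0$. This leaves
$$\det(y)+d^2\det(x)=4d\,\langle a,x\rangle^2-1 . \tag{3}$$
The left side is nonnegative since $x,y\in\Lambda^n_+$. The right side is negative since $d\le0$. This contradiction completes the proof. □

The rest of the paper is not needed for Theorem 1.

Malik and Mohan also state the equivalence of $\mathbf Q$ and $\mathbf R_0$ for direct products of second-order cones [6, Theorem 8]. The next result covers such products and every other symmetric cone. Its computation is the conjugate decomposition argument of Han and Mangasarian [5], who characterize positive definiteness by the behaviour of a matrix on a cone and of its inverse on the polar cone. The point here is that the $\mathbf Q$-property itself supplies the decomposition.

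**Theorem 2.** *Let $K$ be a self-dual closed convex cone in a Euclidean space, and let $M$ be self-adjoint with $M(K)=K$. Then the $\mathbf Q$-property, the $\mathbf R_0$-property and positive definiteness of $M$ are equivalent.*

**Proof.** Since $K$ spans the space, $M$ is invertible, and $M^{-1}(K)=K$. By self-duality, the quadratic forms of $M$ and $M^{-1}$ are nonnegative on $K$.

Positive definiteness clearly implies $\mathbf R_0$. Under $\mathbf R_0$ we have $\langle x,Mx\rangle>0$ for all nonzero $x\in K$, so Proposition 2 gives $\mathbf Q$. Under $\mathbf Q$, every $q$ can be written as $y-Mx$ with $x,y\in K$ and $\langle x,y\rangle=0$. Therefore
$$\langle q,M^{-1}q\rangle=\langle y,M^{-1}y\rangle+\langle x,Mx\rangle\ge0 .$$
So $M^{-1}$ is positive semidefinite and invertible, and $M$ is positive definite. □

**Corollary 1** (see [4]). *Let $V$ be a Euclidean Jordan algebra with cone of squares $K$, and let $a\in V$. Over $K$, the $\mathbf Q$-property, the $\mathbf R_0$-property and positive definiteness of $P_a$ are equivalent.*

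**Proof.** We use the following standard facts [3, Chapter III]. The cone $K$ is closed, convex and self-dual, and $P_a$ is self-adjoint. If $a$ is invertible, then $P_a(K)=K$. Otherwise the spectral decomposition of $a$ provides a nonzero idempotent $c\in K$ with $a\circ c=a^2\circ c=0$.

In the first case Theorem 2 applies. In the second case $P_ac=0$, so $P_a$ is not positive definite and does not have the $\mathbf R_0$-property. Also $\langle c,P_ax-c\rangle=-\|c\|^2<0$ for every $x$, so the problem with $q=-c$ has no solution. □

## The open problem of Malik and Mohan

It is asked in [6] whether $\mathbf Q$ and $\mathbf R_0$ are equivalent for all matrices $M$ with $M(\Lambda^n_+)\subseteq\Lambda^n_+$, $n\ge3$. The answer is no. We know of no earlier counterexample. The proof looks for boundary solutions of $Mx+q=tJx$, a familiar device for this problem (see [10]).

**Theorem 3.** *For $n\ge3$, the matrix*
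$$M=\begin{pmatrix}3&-2&0\\ 1&-2&0\\ 0&0&-2I_{n-2}\end{pmatrix}$$
*leaves $\Lambda^n_+$ invariant and has the $\mathbf Q$-property, but it does not have the $\mathbf R_0$-property.*

**Proof.** Write $x=[\xi,\eta,w]$, where $\xi=x_0+x_1$, $\eta=x_0-x_1$ and $w=(x_2,\dots,x_{n-1})$. The cone is then given by $\xi,\eta\ge0$ and $\xi\eta\ge\|w\|^2$, and
$$Jx=[\eta,\xi,-w],\qquad Mx=[4\eta,\ \xi+\eta,\ -2w].$$
Invariance follows from $4\eta(\xi+\eta)\ge4\|w\|^2$ on the cone. The boundary vector $z=[1,0,0]$ satisfies $Mz=Jz$, so $\mathbf R_0$ fails.

For $q\in\Lambda^n_+$, zero is a solution. So let $q=[\beta,\gamma,r]\notin\Lambda^n_+$. It suffices to find $t\ge0$ and $x\in\operatorname{bd}\Lambda^n_+$ with $Mx+q=tJx$, since then $tJx\in\Lambda^n_+$ and $\langle x,tJx\rangle=t\det(x)=0$. This equation reads
$$(t-4)\eta=\beta,\qquad (t-1)\xi=\eta+\gamma,\qquad (t-2)w=-r . \tag{4}$$
For $t>2$, $t\neq4$, it has a unique solution $x(t)$, which is continuous in $t$. If $\beta\ne0$ and $t\to4$ from the side on which $\beta/(t-4)>0$, then $\xi,\eta\to+\infty$ while $w$ stays bounded. Hence $x(t)\in\operatorname{int}\Lambda^n_+$ for such $t$ near $4$.

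*Case 1: $\beta>0$.* As $t\to\infty$, we have $t\,x(t)\to Jq\notin\Lambda^n_+$. So $x(t)$ lies outside the cone for large $t$, and it meets the boundary for some $t>4$.

*Case 2: $\beta<0$.* If $x(t)$ meets the boundary for some $t\in(2,4)$, we are done. Otherwise it stays in the interior on that interval. As $t\downarrow2$, its first two coordinates have finite limits $\xi,\eta\ge0$. Hence $w(t)=-r/(t-2)$ stays bounded, which forces $r=0$. Then (4) holds with $t=2$, these limits $\xi,\eta$, and any $w$. Choose $w$ with $\|w\|^2=\xi\eta$.

*Case 3: $\beta=0$.* Take $t=4$, $w=-r/2$ and $\xi=(\eta+\gamma)/3$. As $\eta$ runs over $[\max(0,-\gamma),\infty)$, we have $\xi\ge0$, and $\xi\eta$ takes every nonnegative value. Choose $\eta$ with $\xi\eta=\|w\|^2$. □
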